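# A Short Proof that Separating Rank Inequalities with a Right-Hand Side Given in the Input is $\Sigma_2^{\mathsf P}$-Hard

Claude

*Autonomous unpublished manuscript*

Separating rank inequalities for the stable set polytope leads to the problem of finding an induced subgraph of maximum weight whose stability number is at most $k$. Coniglio and Gualandi showed that this problem is $\Sigma_2^{\mathsf P}$-hard when $k$ is part of the input. Their proof invokes a theorem of Rutenburg on node deletion, which is the unit-weight case of the same statement in the complement graph.

We prove the result, with unit weights, directly from quantified satisfiability. The reduction adds one stable set per existential variable to Karp's clause graph, and each direction of its correctness takes one paragraph. The same graph shows that, with $k$ in the input, it is $\Sigma_2^{\mathsf P}$-complete to decide whether a given point violates a rank inequality with right-hand side $k$. We also give a short proof, for $k\ge1$, of Coniglio and Gualandi's theorem on the facets of the separation problem.

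*Key words*: Maximum Stable Set Problem; Rank Inequalities; Bilevel Programming; Node Deletion; Polynomial Hierarchy

## 1. Introduction

Consider a simple graph $G=(V,E)$ on $n$ vertices. A set of vertices is *stable* if it spans no edge, and the *stability number* $\alpha(G)$ is the largest size of such a set. For $U\subseteq V$, we write $G[U]$ for the subgraph induced by $U$. The characteristic vector $x$ of every stable set satisfies the *rank inequality* $\sum_{j\in U}x_j\le\alpha(G[U])$ (Chvátal 1975).

Coniglio and Gualandi (2022) study these inequalities according to the value $k$ of their right-hand side. Their separation problem asks for a set $U$ of maximum weight with $\alpha(G[U])\le k$, and their Theorem 1 states that it is $\Sigma_2^{\mathsf P}$-hard. They derive this from the $\Sigma_2^{\mathsf P}$-completeness of *generalized node deletion* (Rutenburg 1986, 1994), which asks whether removing at most $b$ vertices can bring the clique number down to at most $c$. Up to complementing the graph, that is the separation problem with unit weights, so the whole difficulty lies in Rutenburg's theorem.

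We know of two complete proofs of that theorem. The first is by Chaplick et al. (2025, Appendix A), who streamline and complete the idea given by Rutenburg. For a formula with $p$ existential variables and $m$ clauses, their reduction uses $2m$ numbered vertices per existential variable, a gadget per universal variable, clause gadgets with three types of vertices, and an additional clique per clause. The deletion budget is $pm+3m$.

The second proof has three stages. Grüne and Wulf (2023) first establish the hardness of an interdiction version of satisfiability, using a gadget that detects cheating by the interdictor. They then transfer it through structure-preserving reductions to graphs in which some vertices are protected from deletion; see also Grüne et al. (2026). Finally, Grüne and Wulf (2025) remove the protection by replacing each protected vertex with more copies than the budget can delete.

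*Paper contributions* We give a single, simpler reduction that proves the theorem at full strength, that is, with unit weights and $k$ in the input. It has no cheat detection, no copies of vertices, no gadgets for universal variables, and no intermediate problem. The budget is $p$, and the graph contains $p$ disjoint stable sets of size $k+1$. These sets absorb the entire budget, so the clause vertices need no protection. Moreover, every way of spending the budget on them leaves a truth assignment behind, so solutions need not be normalized. The only result we import is the $\Sigma_2^{\mathsf P}$-completeness of quantified satisfiability.

The ingredients have precedents. The clause graph is due to Karp (1972). Enlarging a small clique to a forbidden one with fresh vertices is a classical device, also used in the reduction of Rutenburg and Chaplick et al. Grüne and Wulf encode a variable by the deletion of one element of a pair under a tight budget. In a hardness proof for a path interdiction problem, Klimm and Matuschke (2026, Theorem C.1) use one dedicated path per existential variable, in a role analogous to that of our stable sets. Our contribution is the observation that Karp's graph and these stable sets suffice on their own.

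*Paper outline* Section 2 proves the hardness theorem and derives its consequences for separation. Section 3, which is independent of it, gives a short proof of the facet theorem of Coniglio and Gualandi. Section 4 contains concluding remarks.

## 2. The Complexity of Separating (Relaxed) $k$-Rank Inequalities

Following Coniglio and Gualandi (2022), we call $\sum_{j\in U}x_j\le k$ a *$k$-rank inequality* if $\alpha(G[U])=k$, and a *relaxed $k$-rank inequality* if $\alpha(G[U])\le k$. A relaxed $k$-rank inequality of maximum violation at a point $x^*$ is found by solving the following problem.

PROBLEM 1. **Maximum Weight/Bounded Stability Subgraph Problem (MW/BSSP):** The input is a graph $G=(V,E)$, a vector $x^*\in\mathbb Q^n$, and a positive integer $k$. Maximize $\sum_{j\in U}x_j^*$ over all $U\subseteq V$ with $\alpha(G[U])\le k$.

The decision version, **MW/BSSP-D**, also receives a rational $w$ and asks whether the maximum is at least $w$. We reduce from the following problem.

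PROBLEM 2. **Quantified Satisfiability (QSAT$_2$):** The input is a 3-CNF formula $\varphi=C_1\wedge\dots\wedge C_m$ over two disjoint sets of variables $Y=\{y_1,\dots,y_p\}$ and $Z$. Call a truth assignment of $Y$ *blocking* if it cannot be extended to an assignment of $Y\cup Z$ that satisfies $\varphi$. Is there a blocking assignment?

The question is whether $\exists Y\,\forall Z\;\neg\varphi$ holds, where $\neg\varphi$ is a 3-DNF formula. This problem is $\Sigma_2^{\mathsf P}$-complete under polynomial-time many-one reductions (Stockmeyer 1976, Wrathall 1976). We may assume that $m\ge1$, that no clause is empty, and, after adding unused variables, that $p\ge2$.

THEOREM 1. *With $k$ part of the input, the MW/BSSP-D is $\Sigma_2^{\mathsf P}$-complete under polynomial-time many-one reductions, even if all weights equal 1. In particular, the MW/BSSP is $\Sigma_2^{\mathsf P}$-hard.*

*Proof.* For membership, guess $U$, check its weight, and ask an NP oracle whether $G[U]$ has a stable set of size $k+1$.

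For hardness, take an instance $\varphi$ of QSAT$_2$ and let $k:=p+m-1$. The vertex set of $G$ is the disjoint union of the following sets:

- for each variable $y_i$, a *block* $B_i$ of $k+1$ vertices, of which one is labeled $y_i$, one is labeled $\neg y_i$, and the others are unlabeled;
- for each clause $C_j$, a set $Q_j$ with one vertex for each literal of $C_j$, labeled with that literal.

Two distinct vertices are adjacent exactly when at least one of the following holds:

1. they lie in the same set $Q_j$;
2. their labels are complementary and they do not lie in the same block;
3. one of them is unlabeled and they do not lie in the same block.

Thus each $Q_j$ is a clique and each block is stable. Give every vertex weight 1 and let $w:=n-p$. The construction takes polynomial time. We claim that $\varphi$ has a blocking assignment if and only if some $U\subseteq V$ satisfies

$$|U|\ge n-p\qquad\text{and}\qquad\alpha(G[U])\le k. \tag{1}$$

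Suppose that $\tau$ is a blocking assignment. Obtain $U$ from $V$ by removing from each block the vertex whose label is false under $\tau$, so that $|U|=n-p$. Assume that $U$ contains a stable set $S$ of size $k+1=p+m$. Then $S$ has no unlabeled vertex, since otherwise rule 3 would confine it to one block, and each block has only $k$ vertices in $U$. The labeled vertices of $U$ are one vertex per block and the vertices of the $m$ cliques. To reach size $p+m$, the set $S$ must therefore consist of those $p$ block vertices and one vertex from each $Q_j$. By rule 2, no two labels in $S$ are complementary, so some assignment makes all of them true. This assignment extends $\tau$ and satisfies every clause, a contradiction. Hence (1) holds.

Conversely, suppose that $U$ satisfies (1). The $p$ blocks are disjoint stable sets of size $k+1$, so $U$ misses a vertex in each of them. Since $U$ misses at most $p$ vertices in total, it misses exactly one per block and contains every $Q_j$. We can therefore choose a labeled vertex of $U$ in each block. Let $\tau$ be the assignment of $Y$ that makes these $p$ labels true. If an extension of $\tau$ satisfied $\varphi$, we could also choose in each $Q_j$ a vertex whose label is true under that extension. The $p+m$ chosen vertices would all lie in $U$ and carry true labels, and no two would share a set $Q_j$. None of the three rules would join two of them, contradicting $\alpha(G[U])\le k=p+m-1$. Hence $\tau$ is blocking. Q.E.D.

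As an example, let $\varphi=(y_1\vee z)\wedge(y_2\vee\neg z)$. Here $k=3$, and $G$ has two blocks of four vertices and two cliques of two vertices. Remove the block vertices labeled $y_1$ and $y_2$. A stable set of size four in the remaining graph would need the labels $\neg y_1,\neg y_2,z,\neg z$, and the last two of these vertices are adjacent.

Passing to the complement of $G$, with $b=p$ and $c=k$, turns the proof into a proof of Rutenburg's theorem. The same graph also handles the question of whether a violated inequality exists. For $k$-rank inequalities, Coniglio and Gualandi indicate a hardness argument that makes several oracle calls. Here a many-one reduction suffices.

COROLLARY 1. *Given $G$, $x^*\in\mathbb Q^n$, and $k$, it is $\Sigma_2^{\mathsf P}$-complete to decide whether $x^*$ violates a relaxed $k$-rank inequality. The same holds for $k$-rank inequalities. Both problems remain complete when all entries of $x^*$ are equal and lie in $(0,\frac12]$, so that $x^*$ satisfies all edge inequalities.*

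*Proof.* For membership, guess $U$, check the violation, and compare $\alpha(G[U])$ with $k$ using at most two oracle calls.

For hardness, take $G$ and $k$ from the proof of Theorem 1, and set $x_j^*:=k/(n-p-1)$ for all $j\in V$. Since $n-p-1=pk+\sum_{j=1}^m|Q_j|-1\ge2k$, this value lies in $(0,\frac12]$. We have $\sum_{j\in U}x_j^*>k$ if and only if $|U|\ge n-p$. The violated relaxed $k$-rank inequalities thus correspond to the sets $U$ that satisfy (1). As shown above, each such set contains $k$ vertices of the stable set $B_1$, so $\alpha(G[U])=k$. All of these inequalities are therefore $k$-rank inequalities. Q.E.D.

## 3. A Family of Facets of the MW/BSSP

Let $P_k(G)\subseteq\mathbb R^n$ be the convex hull of the characteristic vectors $u$ of the sets $U$ with $\alpha(G[U])\le k$. The next statement is Theorem 2 of Coniglio and Gualandi (2022), where it is proved by sequential lifting. The standard indirect method for facets gives a shorter argument.

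THEOREM 2. *Let $k\ge1$, and let $S$ be an inclusion-wise maximal stable set of $G$ with $|S|\ge k+1$. Then $\sum_{j\in S}u_j\le k$ defines a facet of $P_k(G)$.*

*Proof.* The inequality is valid because $U\cap S$ is stable in $G[U]$. Let $F$ be the face it defines, and suppose that an equation $\sum_{j\in V}a_ju_j=\beta$ holds on $F$.

The characteristic vector of every $k$-subset of $S$ lies in $F$. Since $1\le k<|S|$, for any distinct $i,j\in S$ there are two $k$-subsets of $S$ that differ only by exchanging $i$ and $j$. Hence $a$ has a constant value $\lambda$ on $S$, and $\beta=\lambda k$.

Now let $v\notin S$. By maximality, $v$ has a neighbor in $S$. Choose a $k$-subset $T\subseteq S$ containing this neighbor. The set $T\cup\{v\}$ has $k+1$ vertices and is not stable, so its characteristic vector also lies in $F$. Comparing it with $T$ gives $a_v=0$.

Every equation that holds on the nonempty face $F$ is thus a multiple of $\sum_{j\in S}u_j=k$, so $F$ has dimension $n-1$. Since $0\in P_k(G)\setminus F$, the face $F$ is a facet. Q.E.D.

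## 4. Concluding Remarks

We have shown that the $\Sigma_2^{\mathsf P}$-hardness of the MW/BSSP, and with it Rutenburg's theorem, follows from Karp's clause graph and one counting argument on disjoint stable sets. The reduction lets $k$ grow with the formula. This is unavoidable unless $\mathsf{NP}=\Sigma_2^{\mathsf P}$ because, as Coniglio and Gualandi observe, for fixed $k$ the condition $\alpha(G[U])\le k$ can be checked by enumeration and the MW/BSSP-D belongs to NP.
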